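# Ranking From Aggregated Labels: One Optimal Score Encodes Them All

Claude

*Autonomous unpublished manuscript*

## Abstract

Label aggregation merges several binary labels into one ordinal target, and ranks instances by maximizing the multipartite AUC. Beyond three target levels, the Bayes-optimal scorer has a known form only for special costs or specially ordered distributions. We determine what this scorer encodes for all positive costs.

With uniform costs and an even number $L$ of levels, the *single real number* $f^*(x)$ determines *all $L$ class probabilities* of $x$, unless they lie in an exceptional set of Hausdorff dimension at most $L-2$. This needs no assumption on the distribution, and the dimension is sharp. The effect is stable: binning any near-optimal scalar score recovers the probabilities, with error polynomial in its regret. As a consequence, under a density assumption, every label aggregation objective is either affine in the per-label AUCs, or has optimizers that loss aggregation strictly beats on every label.

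## 1 Introduction

Ranking by the area under the ROC curve (AUC) is closely tied to class-probability estimation. With one binary label, an optimal score determines the probability of that label (Clémençon et al., 2008). A nearly optimal score can be calibrated into an accurate estimate of it (Narasimhan and Agarwal, 2013).

With $K$ binary labels, Lukasik et al. (2025) compare two ways of producing one ranking. *Loss aggregation* maximizes a weighted sum of per-label AUCs. *Label aggregation* merges the labels into an ordinal target and maximizes a multipartite AUC. They find that loss aggregation ranks by a weighted sum of the label probabilities, as does label aggregation with linear costs. Under uniform costs, which give the usual concordance probability, they report no closed form.

In the solved cases, the optimal score keeps a one-dimensional summary of the label distribution and discards the rest. One would expect this of any real-valued score. We ask: *what does a Bayes-optimal score retain in general?*

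We show that it retains everything that could affect a pairwise comparison. For example, take three conditionally independent labels whose probabilities have a joint density, sum them, and use uniform costs. The optimal score of an instance then reveals all three probabilities, up to their order. Reading down the ranking traces a measurable space-filling curve through a three-dimensional set.

Our contributions are as follows (cf. Table 1).

(i) We prove that an optimal score determines the *comparison profile* of an instance outside a set of codimension one, for every distribution. The codimension is sharp (§3.1).

(ii) We prove a regret transfer bound from one scalar ranker to this entire vector (§3.2).

(iii) We show that label aggregation with any nonlinear costs is strictly Pareto dominated by loss aggregation, whenever the conditional label distribution has a density (§4).

| Setting | Rank of cost form | What one optimal score encodes | Reference |
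|---|---|---|---|
| $L=2$ | 2 | the class probability | Clémençon et al. (2008) |
| $L=3$, or scale condition | 2 | one ratio | Uematsu and Lee (2015) |
| Uniform costs, $L$ even | $L$ | all class probabilities | Theorem 3.1 |
| Any positive costs | $2r$ | a profile of dimension $2r-1$ | Theorem 3.1 |

*Table 1: Information carried by a Bayes-optimal scorer for a target with $L$ levels.*

## 2 Background and Notation

### 2.1 Multipartite AUC

Let $X$ be an instance and $Y\in[L]$ a nonconstant label. Primes denote independent copies. Let $\Delta\subset\mathbb R^L$ be the probability simplex, $\eta(x)\in\Delta$ the conditional law of $Y$, and $\nu$ the law of $\eta(X)$.

Fix costs $c_{yy'}>0$ for $y>y'$. The multipartite AUC of a scorer $f$ is

$$\mathrm{AUC}(f)=\mathbb E\big[c_{YY'}H(f(X)-f(X'))\mid Y>Y'\big],\qquad H(z)=\tfrac12(1+\operatorname{sgn}z).$$

Its regret is $\mathrm{reg}(f)=\sup_h\mathrm{AUC}(h)-\mathrm{AUC}(f)$, and $f$ is *Bayes-optimal* if the regret is zero. The costs are *uniform* if they all equal one.

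### 2.2 Comparison profiles

The gain from placing an instance with label distribution $q$ above, rather than below, one with distribution $p$ is the *cost form*

$$\omega(p,q)=\sum_{y>y'}c_{yy'}(q_yp_{y'}-p_yq_{y'})=p^\top\Omega q.$$

The matrix $\Omega$ is skew-symmetric, so its rank is an even number $2r$. By symmetrization,

$$\mathrm{AUC}(f)=\text{const}+\frac{\mathbb E\big[\omega(\eta(X),\eta(X'))\operatorname{sgn}(f(X')-f(X))\big]}{4\,\mathbb P(Y>Y')}.\tag{1}$$

Let $\delta_y$ denote the vertices of $\Delta$. The linear functional $e(p)=\omega(\delta_1,p)+\omega(p,\delta_L)$ is strictly positive on $\Delta$.

**Definition 2.1.** The *comparison profile* of $p\in\Delta$ is $\beta(p)=\Omega p/e(p)$.

Two distributions have the same profile exactly when their gains against every third distribution agree up to one positive factor. Profiles range over a set of dimension $2r-1$.

If $L=3$, or if the costs satisfy the scale condition $c_{yy'}=w_yw_{y'}(s_y-s_{y'})$, then $r=1$. The profile is then equivalent to the ratio $\omega(\delta_1,p)/\omega(p,\delta_L)$, which is the optimal scorer of Uematsu and Lee (2015).

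For uniform costs, $(\Omega p)_y-(\Omega p)_{y+1}=p_y+p_{y+1}$. So the kernel is spanned by $(1,-1,\dots,1)$ for odd $L$, and is trivial for even $L$. When $\Omega$ is invertible, $\beta$ is bi-Lipschitz on $\Delta$, and knowing the profile is the same as knowing $p$.

## 3 Bayes-Optimal Scorers Under General Costs

### 3.1 What does an optimal score retain?

Our main result places no condition on the distribution.

**Theorem 3.1.** There is a Borel set $N\subset\Delta$ of Hausdorff dimension at most $L-2$, depending only on $\nu$, with the following property. For every Bayes-optimal scorer $f^*$ there is a Borel map $g:\mathbb R\to\mathbb R^L$ such that

$$\beta(\eta(X))=g(f^*(X))\quad\text{almost surely on }\{\eta(X)\notin N\}.$$

For uniform costs and even $L$, the same holds with $\eta(X)$ on the left.

Call $\nu$ *thick* if it vanishes on Borel sets of dimension at most $L-2$. Since $\Delta$ has dimension $L-1$, every law with a density is thick, and so are many singular laws. For thick laws there is a converse.

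**Proposition 3.2.** If $\nu$ is thick, a Bayes-optimal scorer exists. For every such scorer, $f^*(X)$ and $\beta(\eta(X))$ are almost surely functions of each other.

This explains the missing closed form. Suppose $r\ge2$ and $\nu$ has a density. A smooth function of $\eta$ with nonvanishing gradient has level sets of codimension one. The level sets of $\beta$ have codimension $2r-1\ge3$, so no such function is optimal.

The exceptional set cannot be made smaller.

**Proposition 3.3.** Suppose $r\ge2$. There is a distribution with $\nu$ uniform on an $(L-2)$-dimensional polytope, and a Bayes-optimal $f^*$, such that $\mathbb P\big(\beta(\eta(X))=g(f^*(X))\big)=0$ for every Borel $g$.

### 3.2 Nearly optimal scorers

For a scorer $f$, let $T_f\in[0,1]$ be the quantile of $f(X)$, with ties broken by an independent uniform variable. Then $T_f$ is uniform. Split its range into $m$ equal bins, and let $\hat\beta_{f,m}$ be the conditional mean of $\beta(\eta(X))$ given the bin. This is histogram binning (Zadrozny and Elkan, 2001).

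For $\sigma\in(0,1]$ and $M\ge1$, let

$$\Delta_{\sigma,M}=\{p\in\Delta:\ \nu(B(p,\rho))\le M\rho^{L-2+\sigma}\text{ for all }\rho>0\},$$

where $B(p,\rho)$ is the open Euclidean ball. If $\nu$ has a bounded density, then $\Delta_{1,M}=\Delta$ for some $M$.

**Theorem 3.4.** For each $\sigma\in(0,1]$ there are $\alpha>0$, depending only on $r$ and $\sigma$, and $C$, depending only on the costs and $\sigma$, such that the following hold for every distribution, scorer $f$, $M\ge1$ and integer $m\ge1$.

(a) There is a step function $g$ on $[0,1]$, bounded by $C$ and with at most $\sqrt m$ pieces, such that

$$\mathbb E\big[\|\beta(\eta(X))-g(T_f)\|\,\mathbf 1(\eta(X)\in\Delta_{\sigma,M})\big]\le CM\big(\mathrm{reg}(f)+1/m\big)^\alpha.$$

(b) Histogram binning satisfies

$$\mathbb E\|\beta(\eta(X))-\hat\beta_{f,m}\|\le CM\big(\mathrm{reg}(f)+1/m\big)^\alpha+C\,\nu(\Delta\setminus\Delta_{\sigma,M}).$$

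If $\Omega$ is invertible, both statements also hold with $\eta(X)$ in place of $\beta(\eta(X))$.

Thus, for uniform costs, even $L$ and thick $\nu$, a ranker can have small regret only if its one output carries an accurate estimate of the whole label distribution.

### 3.3 Outline of the proof

Summing the vectors $\eta(x)$ in rank order traces a curve, and (1) is essentially its signed area under $\omega$. We cut this curve into a tree of shorter and shorter arcs.

A volume argument shows that an optimal curve has $O(\delta^{-r/(2r+1)})$ disjoint arcs of area $\delta$. An arc that stays near a hyperplane behaves like a problem of rank $2r-2$, and so splits into far fewer pieces. Branches made mostly of such arcs are too few to carry a measure of dimension above $L-2$.

Along the other branches, a fixed fraction of the arcs move substantially in every direction. Each such arc removes a fixed fraction of the remaining uncertainty about the profile.

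## 4 Loss Versus Label Aggregation

Now let each instance have binary labels $Y^{(1)},\dots,Y^{(K)}$, with conditional probabilities $\eta^{(k)}(x)$ and priors $\pi^{(k)}\in(0,1)$. Let $\eta^{\rm jnt}(x)$ be their joint conditional law. Label aggregation applies §2 to $Y=\psi(Y^{(1)},\dots,Y^{(K)})$, where $\psi$ takes $L\ge2$ ordered values. Loss aggregation maximizes $\sum_ka_k\mathrm{AUC}_k(f)$, where $\mathrm{AUC}_k$ is the AUC for label $k$.

**Corollary 4.1.** Let $f^*$ be Bayes-optimal for label aggregation with uniform costs.

(a) If $\psi$ is injective and the law of $\eta^{\rm jnt}(X)$ is thick, then $f^*(X)$ almost surely determines all $2^K$ entries of $\eta^{\rm jnt}(X)$.

(b) Suppose $\psi$ is the sum, $K$ is odd, the labels are conditionally independent, and $(\eta^{(k)}(X))_k$ has a density. Then $f^*(X)$ almost surely determines the multiset $\{\eta^{(1)}(X),\dots,\eta^{(K)}(X)\}$.

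Retaining this information does not help the individual labels. Call the costs *linear* if there is $w\in\mathbb R^K$ with

$$\Omega_{\psi(\mathbf y)\psi(\mathbf y')}=\sum_kw_k(y'_k-y_k)\quad\text{for all }\mathbf y,\mathbf y'\in\{0,1\}^K.$$

**Corollary 4.2.** Suppose $\eta^{\rm jnt}(X)$ has a density, and fix any aggregator and positive costs.

(a) If the costs are linear, the label aggregated AUC is an affine function of the per-label AUCs.

(b) Otherwise, for every Bayes-optimal $f^*$ there are weights $a_k>0$ whose optimal loss aggregation scorer has strictly larger AUC than $f^*$ on *every* label.

Summed labels with costs $|\bar y-\bar y'|$ fall under (a). Summed labels with uniform costs fall under (b) for all $K\ge2$. Lukasik et al. (2025, Proposition 5.3) give a six-point example in which uniform costs fail to be Pareto optimal. Corollary 4.2 shows that the failure occurs for every distribution with a density, and that linear costs are the only repair.

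## 5 Related Work

**Multipartite ranking.** Optimal scorers have been identified under conditions on the costs (Uematsu and Lee, 2015), or under ordering conditions on the distribution (Clémençon et al., 2013; Clémençon and Achab, 2017). Nowak-Vila et al. (2023) show that, when comparisons are cyclic, the maximizer of the concordance index can depend on the marginal of $X$. Lukasik et al. (2025, Corollary C.2) show that summing the label probabilities has regret $O(K^{-1/2})$ for conditionally independent, uniformly noisy labels. This is compatible with Theorem 3.4, whose constants depend on $L$.

**From ranking to probabilities.** Menon et al. (2012) and Narasimhan and Agarwal (2013) recover one binary probability from one ranker. Theorem 3.4 is a weak regret transfer bound in the sense of the latter paper, meaning that the decoder depends on the distribution. Here one ranker yields $2r-1$ independent quantities, so the decoder cannot be monotone.

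**Signed area.** The rank-two problem is the classical one of ordering the edges of a polygon, which Liu et al. (2026) use for exact rank aggregation. In higher rank, the same ordered sum appears in the formula of Haim-Kislev (2019) for symplectic capacities, which rests on Clarke's dual action principle.

**Techniques.** For $r=1$, our counting exponent $1/3$ is that of affine arc length. Our induction on rank resembles the broad–narrow method of Bourgain and Guth (2011). The argument for Proposition 3.2 follows the usual route to deterministic maps in optimal transport (McCann, 1995).

## 6 Conclusion and Future Work

Outside a set of codimension one, an optimal multipartite score determines the full comparison profile. Under uniform costs with an even number of levels, this is the whole conditional label distribution.

Our exponent $\alpha$ is very small, and its best value is open. We also do not know whether the decoder can be chosen continuous when $\nu$ has a smooth positive density. In that case the optimal ranking would follow a Peano curve.

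# Appendix

## A Additional helper results

Let $E$ be a real vector space of dimension $d=2r$ with a nondegenerate alternating form $\omega$. Volume is taken in symplectic coordinates. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$.

We use the Brunn–Minkowski inequality, the Vitali covering lemma, and the following classical facts.

- **John's theorem.** A convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilate about its center contains the body. Consequently, a symmetric convex body $Z\subset E$ and its polar $Z^\omega=\{x:\omega(x,z)\le1\ \forall z\in Z\}$ satisfy $c\le\operatorname{vol}Z\cdot\operatorname{vol}Z^\omega\le C$. For symmetric convex bodies $Z_1,Z_2$ this gives

$$\max_{Z_1\times Z_2}\omega\ \ge\ c\,(\operatorname{vol}Z_1\cdot\operatorname{vol}Z_2)^{1/d}.\tag{2}$$

- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one.

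### A.1 Rankings and optimality conditions

A *ranking* is a jointly distributed pair $(V,T)$, with $V\in E$ integrable and $T$ uniform on $[0,1]$. For a real random variable $R$, possibly using extra randomness, put

$$J(R)=\tfrac12\mathbb E[\omega(V,V')\operatorname{sgn}(R'-R)],\qquad J^*=\sup_RJ(R).$$

The ranking is *$\varepsilon$-optimal* if $J(T)\ge J^*-\varepsilon$.

Write $\mathbb E[\,\cdot\,;B]=\mathbb E[\,\cdot\,\mathbf 1_B]$. We identify an interval $I$ with the event $\{T\in I\}$, and allow disjoint intervals to share endpoints. For an event $B$, define

$$v(B)=\mathbb E[V;B],\qquad \|x\|_B=\mathbb E[|\omega(x,V)|;B],$$

$$Z(B)=\{\mathbb E[\xi V;B]:|\xi|\le1\},\qquad S(B)=\mathbb E[|\omega(V,V')|;B\cap B'].$$

We call $S(B)$ the *spread*. It is monotone and superadditive, and on intervals it is continuous in the endpoints.

The set $Z(B)$ is compact, convex and symmetric. A linear functional $\ell$ has maximum $\mathbb E[|\ell(V)|;B]$ on it, attained at $v(F)-v(B\setminus F)$ for some $F\subset B$. Also, $|\omega|\le S(B)$ on $Z(B)\times Z(B)$.

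Finally, let $A(I)=\mathbb E[\omega(V,V');\,T<T',\ T,T'\in I]$. Then $|A(I)|\le S(I)/2$ and $A([0,1])=J(T)$.

To *zoom in* on $I$ at scale $\lambda$, condition on $T\in I$, map $I$ affinely onto $[0,1]$, and multiply $V$ by $|I|\lambda^{-1/2}$. This divides $S$ and $A$ of each subinterval by $\lambda$. An $\varepsilon$-optimal ranking becomes $(\varepsilon/\lambda)$-optimal, because reordering within $I$ affects no other comparisons.

**Lemma A.1.**

(a) $J^*$ is the supremum of $J(R)$ over functions $R$ of $V$.

(b) For each event $B$, there is a norm $|\cdot|$ on $\operatorname{span}Z(B)$ whose unit ball lies in $Z(B)$ and for which $\mathbb E[|V|;B]\le d$.

(c) In an $\varepsilon$-optimal ranking, $S(I)\le4d^2(A(I)+\varepsilon)$ for every interval $I$.

*Proof.* (a) Approximate $V$ in $L^1$ by a finitely valued function $\tilde V$ of $V$. This changes $J(R)$ by a small amount, uniformly in $R$. For each value of $\tilde V$, independently draw one score from the conditional law of $R$ given that value. Since $\omega(x,x)=0$, the expected objective for $\tilde V$ is unchanged. Some draw therefore does at least as well.

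(b) On $B$, the vector $V$ lies almost surely in $\operatorname{span}Z(B)$. Take an Auerbach basis $z_i$ for the unit ball $Z(B)$, with dual functionals $\ell_i$. Then $\mathbb E[|\ell_i(V)|;B]=1$, and $|x|=\sum_i|\ell_i(x)|$ works.

(c) By zooming, assume $I=[0,1]$. For events $F,G$, give three increasing scores to $F\setminus G$, $F\cap G$ and $G\setminus F$. Pairs within $F\cup G$ contribute $\omega(v(F),v(G))$. Placing the remainder at the top or at the bottom, as one tie, adds opposite amounts. Thus $|\omega(v(F),v(G))|\le J^*$, and so $|\omega|\le4J^*$ on $Z(I)\times Z(I)$. Expanding in the basis from (b) gives $S(I)\le\sum_{i,j}|\omega(z_i,z_j)|\le4d^2J^*$. ∎

Define

$$u(t)=\tfrac12\mathbb E[V\operatorname{sgn}(t-T)],\qquad \Phi(x)=\max_{t\in[0,1]}\omega(u(t),x),\qquad b(t,x)=\Phi(x)-\omega(u(t),x).$$

The curve $u$ is continuous, with $u(t)-u(s)=v([s,t])$. The function $b(t,\cdot)$ is nonnegative and sublinear.

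**Lemma A.2.** Suppose the ranking is $\varepsilon$-optimal, with $\varepsilon\le1$ and $S([0,1])\le1$.

(a) $\mathbb E\,b(T,V)\le2\sqrt\varepsilon$.

(b) If $t_1<t_2$, $F\subset\{T<t_1\}$ and $G\subset\{t_1<T<t_2\}$, then

$$|\omega(v(F),v(G))|\le\varepsilon+\max_{i=1,2}\mathbb E\big[|\omega(u(t_i)-u(T),V)|;F\cup G\big].$$

*Proof.* By antisymmetry of $\omega$, every $R$ satisfies

$$J(R)-J(T)=2\,\mathbb E\,\omega(u(R)-u(T),V)+\tfrac12\mathbb E[\omega(V,V')\Gamma],\tag{3}$$

where $\Gamma=\operatorname{sgn}(R'-R)-\operatorname{sgn}(R'-T)-\operatorname{sgn}(T'-R)+\operatorname{sgn}(T'-T)$. Note that $|\Gamma|\le4$, and that $\Gamma=0$ if $R=T$ or $R'=T'$.

(a) With probability $h$, independently of everything else, let $R$ be the least maximizer of $t\mapsto\omega(u(t),V)$ on $[0,1]$. Otherwise let $R=T$. Then (3) gives $2h\,\mathbb E\,b(T,V)-2h^2\le\varepsilon$. Take $h=\sqrt\varepsilon$, or let $h\to0$ if $\varepsilon=0$.

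(b) Keep $R=T$ outside $F\cup G$. Move $F\cup G$ into a window shrinking to $t_i$, reversing the order within $F$ and within $G$. Put $G$ below $F$ if $i=1$, and above $F$ if $i=2$.

In the limit, $\Gamma=0$ for pairs within $F$ or within $G$. For a pair in $F\times G$, we have $\Gamma=-2$ if $i=1$ and $\Gamma=2$ if $i=2$. The last term of (3) thus tends to $2(-1)^i\omega(v(F),v(G))$. Choose $i$ to make it nonnegative. ∎

### A.2 Counting intervals

Put $\varphi(s)=s/(2s+1)$. An interval $I$ is *$\lambda$-round* if

$$\lambda|\omega(x,y)|\le\|x\|_I\|y\|_I\quad\text{for all }x,y\in E.$$

This implies $\lambda Z(I)^\omega\subset Z(I)$, and hence $\operatorname{vol}Z(I)\ge c\lambda^r$ by John's theorem. Zooming divides the roundness parameter by the scale.

**Lemma A.3.** Let $\kappa,\delta\in(0,1]$. Suppose the ranking is $\delta^2$-optimal and $S([0,1])\le1$. Any family of disjoint $\kappa\delta$-round intervals of spread at most $\delta$ has at most $C(r,\kappa)\,\delta^{-\varphi(r)}$ members.

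*Proof.* Call $v(I)+\frac12Z(I)$ the *core* of $I$. We show that the cores have bounded overlap, and then compare volumes.

For $t,T\in I$ we have $u(T)-u(t)\in Z(I)$, so $|\omega(u(T)-u(t),V)|\le\|V\|_I$. Lemma A.2(a) then gives $\mathbb E[b(t,V);I]\le2\delta+S(I)\le3\delta$. By sublinearity,

$$0\le b(t,x)\le6\delta\quad\text{for }t\in I,\ x\in v(I)+Z(I).$$

Suppose $y$ lies in the cores of $I$ and $\tilde I$. Let $t\in I$, $\tilde t\in\tilde I$ and $z\in\frac12Z(I)$. Since $\omega(u(\tilde t)-u(t),x)=b(t,x)-b(\tilde t,x)$, this quantity is at most $6\delta$ at $x=y+z$, and at least $-6\delta$ at $x=y$. Subtracting and maximizing over $z$ gives $\|u(\tilde t)-u(t)\|_I\le24\delta$. Hence

$$\mathbb E\big[|\omega(u(\tilde t)-u(T),V)|;I\big]\le25\delta.\tag{4}$$

Now suppose one point lies in the cores of $I_1<\dots<I_{2k}$. Let $B_1$ be the union of the first $k$ intervals, and $B_2$ the union of the rest. Apply Lemma A.2(b) with the right endpoints of $I_k$ and $I_{2k}$. By (4), $|\omega(v(F),v(G))|\le51k\delta$ for all $F\subset B_1$ and $G\subset B_2$. So $|\omega|\le204k\delta$ on $Z(B_1)\times Z(B_2)$.

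Each $Z(B_i)$ is a Minkowski sum of $k$ sets of volume at least $c(\kappa\delta)^r$. By Brunn–Minkowski, its volume is at least $ck^d(\kappa\delta)^r$. Now (2) gives $ck^2\kappa\delta\le204k\delta$. Every point therefore lies in at most $C/\kappa$ cores.

Let the family have $n\ge1$ members, so that $Z([0,1])$ spans $E$. Take the norm of Lemma A.1(b) for $[0,1]$. Its unit ball has volume at most $C$, by (2). At least $n/2$ intervals satisfy $\mathbb E[|V|;I]\le2d/n$, and their cores lie in the ball of radius $3d/n$. Thus

$$n(\kappa\delta)^r\le(C/\kappa)\,n^{-2r},$$

which is the claim. ∎

Suppose $S([0,1])\le1$, and fix $\tau\in(0,1)$. The *$\tau$-tree* has root $[0,1]$ at level zero. Each level-$j$ interval is cut from left to right into children of spread exactly $\tau^{j+1}$, except that the last child may have smaller spread. By superadditivity, there are at most $1+1/\tau$ children.

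**Proposition A.4.** There are $\kappa_r\in(0,1/4]$ and $C_r$ with the following property. Let $\delta\in(0,1]$, and let the ranking be $\kappa_r\delta^2$-optimal with $S([0,1])\le1$. Then the number of disjoint intervals of spread at least $\delta$ is

(a) at most $C_r\delta^{-\varphi(r)}$;

(b) at most $C_r\delta^{-\varphi(r-1)}$, if $r\ge1$ and $[0,1]$ is not $\kappa_r\delta^2$-round.

*Proof.* Part (a) is trivial for $r=0$, with $\kappa_0=1/4$. Assume it for $r-1$.

(b) We prove this with $\kappa'=\kappa_{r-1}/24$ in place of $\kappa_r$, and some constant $C'$. It then holds for every smaller value of $\kappa'$.

Put $\kappa=\kappa'\delta^2$. There are $x,y$ with $\omega(y,x)=1$ and $\|x\|_{[0,1]}\|y\|_{[0,1]}<\kappa$. The vector $W=V-\omega(y,V)x$ lies in the hyperplane $\{\omega(y,\cdot)=0\}$. On that hyperplane $\omega$ has kernel $\mathbb Ry$, so $(W,T)$ defines a ranking in the quotient, which has dimension $2r-2$. Expanding gives

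$$\mathbb E|\omega(V,V')-\omega(W,W')|\le2\kappa.$$

Thus $(W,T)$ is $3\kappa$-optimal, its total spread is at most $2$, and our intervals have spread at least $\delta/2$. Apply the induction hypothesis to $W/\sqrt2$ with threshold $\delta/4$.

(a) Fix $\tau$ so small that $C'\tau^{-\varphi(r-1)}+1\le\frac12\tau^{-\varphi(r)}$, and set $\kappa_r=\kappa'\tau^2$. Let $n_j$ be the size of level $j$ of the $\tau$-tree, and consider a level with $\tau^j\ge\delta$.

An interval at this level that is not $\kappa_r\tau^j$-round has at most $\frac12\tau^{-\varphi(r)}$ children. This follows from (b) after zooming at scale $\tau^j$. By Lemma A.3, at most $C\tau^{-j\varphi(r)}$ intervals at this level are $\kappa_r\tau^j$-round, and each has at most $1+1/\tau$ children. Therefore

$$n_{j+1}\le\tfrac12\tau^{-\varphi(r)}n_j+C\tau^{-j\varphi(r)}.$$

At the first level $k$ with $\tau^k<\delta$, this gives $n_k\le C\delta^{-\varphi(r)}$. Every interval of spread at least $\delta$ has a level-$k$ cut point in its interior, which proves (a). ∎

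A finite partition of $I$ into intervals $I_i$ is *$\theta$-spanning* if

$$\theta\,\mathbb E[|\ell(V)|;I]\le\sum_i|\ell(v(I_i))|\quad\text{for every linear functional }\ell.\tag{5}$$

**Lemma A.5.** Let $\tau\in(0,1)$, $\delta=\tau/(4d^2)$ and $\theta=\kappa_r\delta^2/3$. Suppose the ranking is $\theta$-optimal with $S([0,1])\le1$. Let $(I_i)$ be a finite partition of $[0,1]$ into intervals with $\sum_iS(I_i)\le\theta$.

If this partition is not $\theta$-spanning, then any family of disjoint intervals that are unions of cells and have spread at least $\tau$ has at most $C\tau^{-\varphi(r-1)}$ members.

*Proof.* Let $\bar V$ be the conditional mean of $V$ given the cell of $T$. Bars denote quantities for the ranking $(\bar V,T)$.

Jensen's inequality gives $\bar S([0,1])\le1$. Functions of $\bar V$ have the same objective under $V$ and $\bar V$, so Lemma A.1(a) gives $\bar J^*\le J^*$. If $I$ is a union of cells, then

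$$\bar A(I)=A(I)-\sum_{I_i\subset I}A(I_i)\ge A(I)-\theta/2.$$

In particular, $(\bar V,T)$ is $3\theta$-optimal. If also $S(I)\ge\tau$, Lemma A.1(c) gives $\bar S(I)\ge2\bar A(I)\ge2\delta-3\theta\ge\delta$.

If $[0,1]$ is not $3\theta$-round for $\bar V$, the bound follows from Proposition A.4(b). Otherwise, substitute $x=V$ in the roundness inequality and take expectations. For every $y$ this yields

$$3\theta\,\mathbb E|\omega(y,V)|\le\mathbb E|\omega(V,\bar V')|\cdot\mathbb E|\omega(y,\bar V)|\le\sum_i|\omega(y,v(I_i))|.$$

Every linear functional has the form $\omega(y,\cdot)$, so the partition is $\theta$-spanning. ∎

### A.3 A contracting potential

Let $e,\ell$ be linear functionals with $e(V)>0$ and $|\ell(V)|\le\Lambda e(V)$ almost surely. Put $w(I)=e(v(I))$ and

$$P_I^\pm(t)=\mathbb E[(\ell(V)-te(V))_\pm;I],\qquad \Psi(I)=\sqrt{w(I)}\,\min_{|t|\le\Lambda}\Big(\sqrt{P_I^+(t)}+\sqrt{P_I^-(t)}\Big).$$

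Let $t_I$ be a minimizer. Taking $t=0$ shows that $\Psi(I)\le2\sqrt\Lambda\,w(I)$. Hence

$$\mathbb E[|\ell(V)-t_Ie(V)|;I]\le\Psi(I)^2/w(I)\le2\sqrt\Lambda\,\Psi(I).\tag{6}$$

**Lemma A.6.** Every finite partition of $I$ into intervals satisfies $\sum_i\Psi(I_i)\le\Psi(I)$. If it is $\theta$-spanning with $\theta\le1$, then $\sum_i\Psi(I_i)\le(1-\theta^3/512)\Psi(I)$.

*Proof.* Write $w=w(I)$, $w_i=w(I_i)$, $P^\pm=P^\pm_I(t_I)$, $P_i^\pm=P_{I_i}^\pm(t_I)$ and $P=P^++P^-$. We have $\Psi(I_i)\le\sum_\pm\sqrt{w_iP_i^\pm}$, so the first claim follows from Cauchy–Schwarz. For the second, we may assume $P>0$.

At $\bar t=\ell(v(I))/w$, the positive and negative parts are equal. Minimality of $t_I$ thus gives $P\le2\,\mathbb E[|\ell(V)-\bar te(V)|;I]$. Moreover,

$$(\ell-\bar te)(v(I_i))=(P_i^+-P^+w_i/w)-(P_i^--P^-w_i/w).$$

Apply (5) to $\ell-\bar te$. For one of the signs, say $+$, we obtain

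$$\sum_i|P_i^+-P^+w_i/w|\ge\theta P/4.$$

The left side is at most $2P^+$. So $P^+\ge\theta P/8$, and $\sqrt{wP^+}\ge\sqrt\theta\,\Psi(I)/4$.

The same inequality shows that the probability vectors $(P_i^+/P^+)$ and $(w_i/w)$ have total variation distance at least $\theta/8$. The standard bound $\sum_i\sqrt{p_iq_i}\le\sqrt{1-\mathrm{TV}(p,q)^2}$ gives

$$\sum_i\sqrt{w_iP_i^+}\le(1-\theta^2/128)\sqrt{wP^+}.$$

The total decrease is at least $\theta^{5/2}\Psi(I)/512$. ∎

### A.4 Small spread forces small mass

From now on, $E=\mathbb R^L/\ker\Omega$ and $V$ is the image of $\eta(X)$. Constants may depend on the costs and on $\sigma$.

**Lemma A.7.** Every event $B\subset\{\eta(X)\in\Delta_{\sigma,M}\}$ satisfies $\mathbb P(B)\le CM\,S(B)^{\varphi(r-1+\sigma)}$.

*Proof.* Let $h=\mathbb P(B)>0$ and $\nu_B=\mathbb P(\eta(X)\in\cdot\,,B)$. Every ball of radius $\rho$ has $\nu_B$-mass at most $CM\rho^{L-2+\sigma}$.

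Let $Q$ be the convex set of points of $\Delta$ whose image lies in $(2d/h)Z(B)$. Lemma A.1(b) and Markov's inequality give $\nu_B(Q)\ge h/2$. Since $\sigma>0$, the set $Q$ has full dimension $L-1$. On $Q\times Q$ we have $|\omega|\le W:=4d^2S(B)/h^2$.

Take a John ellipsoid of $Q$, with center $z_0$, orthonormal axes $z_1,\dots,z_{L-1}$ and semi-axis lengths $a_1,\dots,a_{L-1}\le C$. With $a_0=1$, bilinearity gives $a_ia_j|\omega(z_i,z_j)|\le4W$.

The possible bases $(z_i)$ lie in a compact family of bases of $\mathbb R^L$, and each matrix $(\omega(z_i,z_j))$ has rank $2r$. So some principal Pfaffian of order $2r$ is at least $c$ in absolute value. Expanding it yields $r$ disjoint pairs $\{i,j\}$ with $|\omega(z_i,z_j)|\ge c$, and hence with $a_ia_j\le CW$.

Let $a=\min_{i\ge1}a_i$ and $\Pi=\prod_ia_i$. Using all the pairs gives $\Pi\le CW^r$. Using $r-1$ pairs that avoid the shortest axis gives $\Pi/a\le CW^{r-1}$. Cover $Q$ by $C\Pi/a^{L-1}$ balls of radius $a$. Then

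$$h/2\le CM\,\Pi\,a^{\sigma-1}=CM(\Pi/a)^{1-\sigma}\Pi^\sigma\le CMW^{r-1+\sigma}.$$

Substitute the value of $W$, solve for $h$, and use $M\ge1$. ∎

## B Proofs of results in body

Scale the costs to be at most one, so that $S([0,1])\le1$. By (1) and Lemma A.1(a), the ranking $(V,T_f)$ is $\mathrm{reg}(f)$-optimal. We begin with Theorem 3.4, on which Theorem 3.1 rests.

**Proof of Theorem 3.4.**

*Parameters.* Put $\varepsilon=\mathrm{reg}(f)+1/m$ and $\gamma=\frac13\big(\varphi(r-1+\sigma)-\varphi(r-1)\big)>0$. Let $C_0$ be one plus the larger of the constants in Proposition A.4(a) and Lemma A.5. Choose $\tau\in(0,1)$ so small that

$$2C_0\le\tau^{-\gamma},\qquad C_0\tau^{-\varphi(r)}\le\tau^{-1/2}.$$

Take $\theta$ from Lemma A.5, and an integer $n\ge1$ with $\tau^{n/2}\le\theta$. These choices depend only on $r$ and $\sigma$.

Let $k$ be the largest integer with $\theta\tau^{k+n}\ge\varepsilon$, so that $\tau^k\le C\varepsilon$. If $k<1$, then $\varepsilon$ is bounded below and $g=0$ suffices. Assume $k\ge1$.

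*The tree.* Build the $\tau$-tree of $(V,T_f)$ down to level $k+n$, whose intervals we call leaves. Zooming in on a level-$j$ interval at scale $\tau^j$ gives a $\theta$-optimal ranking. By Proposition A.4(a), each interval has at most $C_0\tau^{-\varphi(r)}\le\tau^{-1/2}$ children. There are thus at most $\varepsilon^{-1/2}\le\sqrt m$ leaves.

Call an interval at level $j<k$ *spanning* if its descendants at level $j+n$ form a $\theta$-spanning partition of it. These descendants have total spread at most $\tau^{-n/2}\tau^{j+n}\le\theta\tau^j$. By Lemma A.5, an interval that is not spanning has at most $C_0\tau^{-\varphi(r-1)}$ children.

*Branches that rarely span have little mass.* Call a level-$k$ interval *bad* if fewer than $\gamma k$ of its ancestors are spanning. Summing over the at most $2^k$ patterns of spanning levels, the number of bad intervals is at most

$$(2C_0)^k\,\tau^{-k\varphi(r-1)-\gamma k}\le\tau^{-k(\varphi(r-1)+2\gamma)}.$$

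Each has spread at most $\tau^k$. Lemma A.7 therefore gives

$$\mathbb P\big(T_f\text{ lies in a bad interval},\ \eta(X)\in\Delta_{\sigma,M}\big)\le CM\tau^{\gamma k}.\tag{7}$$

*The other branches determine the profile.* Let $\ell$ be a coordinate of $p\mapsto\Omega p$, and let $e$ be as in §2.2. Both descend to $E$, and $\ell/e$ is a coordinate of $\beta$. Form the potential $\Psi$ of §A.3, and put $\lambda=1-\theta^3/512$.

For a leaf $I$ and $0\le i<n$, let $s_i(I)$ count its spanning ancestors at levels congruent to $i$ modulo $n$. Apply Lemma A.6 from the root to level $i$, then in steps of $n$ levels from each level below $k$, and finally down to the leaves. This gives

$$\sum_{\text{leaves }I}\lambda^{-s_i(I)}\Psi(I)\le\Psi([0,1])\le C.$$

A leaf outside the bad intervals has $s_i(I)\ge\gamma k/n$ for some $i$. The sum of $\Psi$ over these leaves is thus at most $Cn\lambda^{\gamma k/n}$.

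On each leaf $I$, set this coordinate of $g$ equal to $t_I$. The function $g$ is bounded, and $e$ is bounded below on $\Delta$. By (6) and (7), the error in (a) is at most

$$C\big(M\tau^{\gamma k}+\lambda^{\gamma k/n}\big)\le CM\tau^{\alpha k}\le CM\varepsilon^\alpha,$$

where $\alpha=\min\{\gamma,\ \gamma\log\lambda/(n\log\tau)\}<1/2$. This proves (a).

*Binning.* The bins containing a jump of $g$ have total probability at most $m^{-1/2}$. On any other bin $g$ is constant, and the bin mean has at most twice the expected error of any constant. This proves (b).

If $\Omega$ is invertible, compose $g$ with a bounded Lipschitz extension of $\beta^{-1}$, and repeat the binning argument. ∎

**Proof of Theorem 3.1.** The sets $\Delta_{1/j,j}$ are closed and increase with $j$. Let $N$ be the complement of their union in $\Delta$.

Fix $s>L-2$. For all large $j$, every $p\in N$ has a radius $\rho<1$ with $\nu(B(p,\rho))>j\rho^s$. The Vitali covering lemma gives a disjoint family of such balls whose five-fold dilates cover $N$. Their radii satisfy $\sum\rho^s\le1/j$. So $N$ has zero $s$-dimensional Hausdorff measure, and $\dim N\le L-2$.

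Since $\mathrm{reg}(f^*)=0$, Theorem 3.4(a) with large $m$ gives functions $g_j$ whose error on $\Delta_{1/j,j}$ is at most $2^{-j}$. Hence $g_j(T_{f^*})\to\beta(\eta(X))$ almost surely on $\{\eta(X)\notin N\}$. Let $g_\infty=\lim_jg_j$ where the limit exists, and zero elsewhere.

The quantile $T_{f^*}$ is a Borel function of $f^*(X)$ and an independent uniform variable. By Fubini's theorem, we can fix that variable at a value for which $g_\infty(T_{f^*})=\beta(\eta(X))$ still holds almost surely on this event. This defines $g$. ∎

**Proof of Proposition 3.2.** The couplings of $\nu$ with the uniform law on $[0,1]$ form a weakly compact set. The objective $J(T)$ is continuous on it, because $T\ne T'$ almost surely under every coupling. So a $0$-optimal ranking exists, for every $\nu$.

In any $0$-optimal ranking, Lemma A.2(a) shows that $T$ almost surely maximizes $t\mapsto\omega(u(t),V)$.

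A convex function on $\mathbb R^{L-1}$ is differentiable outside a set of Hausdorff dimension at most $L-2$ (Anderson and Klee, 1952). Apply this to $\Phi$ on the affine hull of $\Delta$. At a point of differentiability, the value and gradient of $\Phi$ determine the functional $\omega(u(t),\cdot)$ for every maximizer $t$. They therefore determine $u(t)$. They also determine $t$, since $e(u(t))$ is strictly increasing on $[0,1]$.

By thickness, the maximizer is almost surely unique. It is unchanged by positive scaling of $V$, so $T=h(\beta(\eta(X)))$ almost surely, for a Borel function $h$. The scorer $h\circ\beta\circ\eta$ is then Bayes-optimal.

For any Bayes-optimal $f^*$, this argument applies to $T_{f^*}$, and $f^*(X)$ is almost surely a function of $T_{f^*}$. Theorem 3.1 gives the other direction. ∎

**Proof of Proposition 3.3.** Fix an interior point $p_0$ of $\Delta$. The vectors $z$ with $\sum_yz_y=0$ and $\omega(z,p_0)=0$ form a space of dimension at least $L-2$. Those that also satisfy $\Omega z\in\mathbb R\,\Omega p_0$ form a subspace of dimension at most $L-2r\le L-4$. Choose $z$ outside this subspace.

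Let $\nu$ be uniform on $\{p\in\Delta:\omega(z,p)=0\}$, and let $\eta\sim\nu$. Let $\eta^\circ$ be the orthogonal projection of $\eta$ onto $z^\perp$. Then $\omega(\eta,\eta')$ depends only on the two projections.

Take an optimal coupling $(\eta,T)$, and resample $T$ from its conditional law given $\eta^\circ$. The objective is unchanged. Let $X=(\eta,T)$, draw $Y$ from $\eta$, and put $f^*(X)=T$. This scorer is Bayes-optimal.

Given $(\eta^\circ,T)$, the vector $\eta$ is uniform on a segment parallel to $z$. The vectors $\Omega z$ and $\Omega\eta$ are almost surely linearly independent, so $\beta$ is injective on that segment. The conditional law of $\beta(\eta)$ therefore has no atoms, and the claim follows. ∎

**Proof of Corollary 4.1.** In (a), $L=2^K$ is even and $\eta=\eta^{\rm jnt}$ up to the order of coordinates. Theorem 3.1 applies directly.

In (b), $L=K+1$ is even, and $\eta(x)$ is the coefficient vector of the polynomial $\prod_k(1+\eta^{(k)}(x)(z-1))$. It is an invertible affine function of the elementary symmetric polynomials in the $\eta^{(k)}(x)$, so it determines their multiset. The Jacobian of these polynomials is a Vandermonde determinant, which is nonzero almost everywhere. Hence $\nu$ has a density, and Theorem 3.1 applies. ∎

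**Proof of Corollary 4.2.** For linear costs, $\omega(\eta(x),\eta(x'))=\sum_kw_k(\eta^{(k)}(x')-\eta^{(k)}(x))$. Part (a) follows by applying (1) to the aggregated label and to each binary label.

For (b), let $\mathcal A\subset\mathbb R^K$ be the closed convex hull of all per-label AUC vectors. For $a\ne0$, the scorer

$$f_a=\sum_k\frac{a_k\,\eta^{(k)}}{\pi^{(k)}(1-\pi^{(k)})}$$

almost surely has no ties. Write $\partial f=f(X')-f(X)$. By (1),

$$\sum_ka_k\big(\mathrm{AUC}_k(f_a)-\mathrm{AUC}_k(f)\big)=\tfrac14\mathbb E\big[|\partial f_a|\cdot|\operatorname{sgn}\partial f_a-\operatorname{sgn}\partial f|\big].$$

Along any maximizing sequence for the weights $a$, the pairwise signs therefore converge in probability to those of $f_a$. So the AUC vector of $f_a$ is the unique maximizer of $\langle a,\cdot\rangle$ on $\mathcal A$.

Suppose the AUC vector of $f^*$ lies on the boundary of $\mathcal A$. Then $f^*$ orders almost every pair as some $f_a$ does. Since $\nu$ has a density, Theorem 3.1 shows that the profile is almost surely a function of $f_a$.

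Write $f_a=\langle q,\eta^{\rm jnt}\rangle$, where $q(\mathbf y)=\sum_kw_ky_k$ and $w\ne0$. Let $\tilde\Omega_{\mathbf y\mathbf y'}=\Omega_{\psi(\mathbf y)\psi(\mathbf y')}$. By Fubini's theorem, there are two values of $s$ for which the profile is constant on a positive-measure subset of the slice $\{\langle q,\cdot\rangle=s\}$ of the joint simplex. For both values, $\tilde\Omega$ maps the hyperplane $(q-s\mathbf 1)^\perp$ into a line.

It follows that $\tilde\Omega$ has rank two, and that its kernel lies in both hyperplanes. The kernel is thus $\{q,\mathbf 1\}^\perp$, and $\tilde\Omega$ is a multiple of $\mathbf 1q^\top-q\mathbf 1^\top$. So the costs are linear.

For nonlinear costs, the AUC vector of $f^*$ is therefore interior to $\mathcal A$. Choose $z\in\mathcal A$ to maximize $\min_k(z_k-\mathrm{AUC}_k(f^*))$. This maximum is positive. Separating $\mathcal A$ from $z+(0,\infty)^K$ shows that $z$ is the AUC vector of $f_a$ for some nonzero $a\ge0$. That vector is continuous in $a$ by dominated convergence. A small perturbation makes all weights positive and keeps every inequality strict. ∎
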